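# The Cost of Triangulating an Optional Pólya Tree Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite element estimator of Jiang et al. (2013) smooths an Optional Pólya Tree (OPT) histogram by triangulating its partition and solving a quadratic program with one unknown per vertex. We determine how large this triangulation must be in fixed dimension $p$. For a partition into $l$ boxes, dyadic or not, the worst case is $\Theta(l^{\tau})$, where $\tau=p-\log_2p+O(1)$ is the largest integer with $\tau2^{\tau}\le2^p$. The same exponent governs estimated partitions. For $p\ge3$ and any $\epsilon>0$ we give a fixed density, bounded above and below, for which the partition estimated from $n$ samples under the standard OPT prior forces $n^{\tau-\epsilon}$ unknowns with high probability. This holds for both exact and limited-lookahead inference, and no bounded density gives an exponent above $\tau$. Finally, for complete dyadic trees with independent uniform cutting directions, the smallest triangulation has order $l$ for $p\le5$, has order $l\log l$ for $p=6$, and is polynomially superlinear for $p\ge7$.

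## 1 Introduction

Recursive partitioning is attractive in multivariate density estimation because different parts of the space can be resolved along different coordinates. The Optional Pólya Tree (OPT) of Wong and Ma (2010) is a Bayesian model of this kind. Its posterior is commonly summarized by a histogram on the hierarchical maximum a posteriori (hMAP) partition. Posterior rates in one dimension were obtained by Castillo and Randrianarisoa (2021).

Jiang et al. (2013) added two tools. The Limited-Lookahead OPT (LL-OPT) speeds up the choice of the partition. The Finite Element Estimator (FEE) makes the histogram continuous: it refines the partition into a face-to-face triangulation and optimizes the density values at the vertices. Their complexity analysis covers the choice of the partition but leaves open the size of the triangulation.

Experience with other adaptive meshes suggests that this size should be linear. Quadtrees can be balanced and triangulated at a constant-factor cost (Bern et al., 1994; Bennett and Yap, 2014). Meshes built by simplex bisection can likewise be made conforming at a constant-factor cost (Binev et al., 2004; Atalay and Mount, 2006; Stevenson, 2008). Those results concern cells of bounded aspect ratio, whereas OPT cells can be very thin. In three dimensions, two crossing stacks of thin slabs force quadratically many vertices, a familiar mechanism that also underlies the polyhedron of Chazelle (1984). In the other direction, extending all cuts across the cube gives $O(l^p)$ simplices for $l$ boxes in dimension $p$. We know of no earlier determination of the order for general $p$, or for estimated or random partitions.

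We settle these three cases for fixed $p$. Put
$$\tau=\tau(p)=\max\{t\in\mathbb N:\ t\,2^t\le 2^p\}.$$

1. The worst case over partitions into $l$ boxes is $\Theta(l^\tau)$, and dyadic partitions attain it.
2. Under the standard prior and for $p\ge3$, OPT and LL-OPT produce partitions needing $n^{\tau-\epsilon}$ vertices from $n$ samples of a suitable fixed bounded density. Exact inference on the same data takes $n(\log n)^{O(1)}$ operations. Smoothing is then far more expensive than inference, whatever meshing algorithm and solver are used.
3. Complete trees with purely random cutting directions have linear-size triangulations exactly when $p\le5$.

Section 2 recalls the algorithms and reduces triangulation to a counting problem. Sections 3, 4 and 5 prove the three results in turn. Section 6 discusses their scope.

## 2 OPT partitions and their triangulations

Let $\Omega=[0,1]^p$, with Lebesgue measure $\mu$. A *box* is a product of $p$ closed intervals of positive length, called its *sides*. Two boxes *overlap* if their interiors meet. A *box partition* is a finite family of non-overlapping boxes with union $\Omega$.

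A *cut* of a box $A$ in direction $j$ bisects its $j$-th side and produces two children $A_1^j,A_2^j$. A *region* is a box obtained from $\Omega$ by repeated cuts, and its level is $\operatorname{lev}(A)=-\log_2\mu(A)$. The leaves of a finite tree of cuts rooted at $\Omega$ form a *dyadic partition*. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, may depend on $p$ and on the sampling density.

By the *standard prior* we mean the OPT with stopping probability $1/2$, selection probabilities $1/p$, and $\mathrm{Beta}(1/2,1/2)$ mass allocation. Let $N(A)$ be the number of samples in $A$, and put
$$b(N_1,N_2)=\frac{\Gamma(N_1+\frac12)\Gamma(N_2+\frac12)}{\pi\,(N_1+N_2)!},\qquad \Phi_0(A)=\mu(A)^{-N(A)}.$$
For a lookahead $h\ge1$, define $\Phi_h(A)=\sum_{j=0}^pZ_j(A)$, where
$$Z_0(A)=\tfrac12\Phi_0(A),\qquad Z_j(A)=\frac1{2p}\,b\big(N(A_1^j),N(A_2^j)\big)\,\Phi_{h-1}(A_1^j)\,\Phi_{h-1}(A_2^j).\tag{2.1}$$
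The exact marginal likelihood $\Phi_\infty$ satisfies the same recursion (Wong and Ma, 2010, equation (3.3)). For each $h$ and each value of $N(A)$, the function $\Phi_h(A)$ is a joint probability density for the samples in $A$.

The partition $\widehat{\mathcal P}_h$ is grown from the root. A node $A$ becomes a leaf if $Z_0(A)\ge\Phi_h(A)/2$. Otherwise it is cut in a direction $j\ge1$ maximizing $Z_j(A)$, and both children are treated with the same $h$. Finite $h$ gives LL-OPT, and $h=\infty$ gives the exact hMAP partition.

**Definition 2.1.** A *triangulation* of a box partition $\mathcal P$ is a face-to-face subdivision of $\Omega$ into $p$-simplices such that every box is a union of simplices. Vertices may be placed anywhere. The least possible number of $p$-simplices is denoted by $\operatorname{tri}(\mathcal P)$.

These are the meshes on which FEE is defined.

**Definition 2.2.** If a box $B$ contains $x$, coordinate $j$ is *tight* in $B$ at $x$ when $x_j$ is an endpoint of the $j$-th side of $B$. A point $x$ is a *junction* of $\mathcal P$ if every coordinate is tight at $x$ in some box of $\mathcal P$ containing $x$. The number of junctions is denoted by $V(\mathcal P)$.

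Different coordinates may be tight in different boxes, so a junction need not be a corner of any box.

**Lemma 2.3.** *Every junction is a vertex of every face-to-face subdivision into convex polytopes that refines $\mathcal P$. Moreover,*
$$\frac{V(\mathcal P)}{p+1}\le\operatorname{tri}(\mathcal P)\le3^{p^2}V(\mathcal P).$$

*Proof.* Let a junction $x$ lie in the relative interior of a face $F$ of the subdivision. Any box containing $x$ contains a polytope of the subdivision that contains $x$, and hence contains $F$. Each coordinate therefore attains an extremum over $F$ at the relative interior point $x$, so it is constant on $F$. Thus $F=\{x\}$. This proves the first claim and the lower bound.

For the upper bound we use a barycentric subdivision. For $x\in B\in\mathcal P$, let $F_B(x)$ be the relatively open face of $B$ containing $x$. Define the *cell* of $x$ by
$$G(x)=\bigcap_{B\ni x}F_B(x).$$
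It is a product of points and open intervals, and it is a single point exactly when $x$ is a junction.

Let $y\in G(x)$. For each box $B\ni x$, the translates $B-x$ and $B-y$ agree near the origin, and the same holds for $\Omega$. The boxes containing $x$ cover a neighborhood of $x$ in $\Omega$, so they also cover a neighborhood of $y$. No other box can then contain $y$. Hence $G(y)=G(x)$, and the cells partition $\Omega$. Every box is a union of cells.

If $z\in\overline{G(x)}$, then
$$G(z)\subset\bigcap_{B\ni x}\overline{F_B(x)}=\overline{G(x)}.$$
So the relative boundary of a cell is a union of cells of lower dimension. Proceeding by increasing dimension, triangulate each cell by coning its triangulated boundary from its center. The result is a triangulation of $\mathcal P$.

Each of its $p$-simplices is spanned by a junction $x$ and the centers of $p$ cells whose closures contain $x$. For $z$ near $x$, the cell of $z$ depends only on the signs of the coordinates of $z-x$. Hence at most $3^p$ cells have $x$ in their closure, which gives the upper bound. ∎

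The next observation is the source of the logarithm in $\tau$.

**Lemma 2.4.** *If any two of $t$ boxes lie on opposite sides of one of $k$ given hyperplanes, then $t\le2^k$.*

*Proof.* Choose in each box a point on none of the hyperplanes. These points have distinct sign vectors. ∎

## 3 Worst-case size of the triangulation

Put $k=\lceil\log_2\tau\rceil$, so that $k+\tau\le p$. Write $x=(u,y)$ with $u\in[0,1]^k$ and $y\in[0,1]^{p-k}$. Bisecting all the $u$-sides divides $\Omega$ into *blocks* $O_1,\dots,O_{2^k}$. We number them so that on $O_i$ the first binary digit of $u_j$ is the coefficient of $2^{j-1}$ in the binary expansion of $i-1$.

The blocks $O_1,\dots,O_\tau$ are called *active*. A *slab of depth $d$* in an active block $O_i$ is a set $\{x\in O_i:y_i\in I\}$, where $I$ is a dyadic interval of length $2^{-d}$. Thus $u$ selects the coordinate of $y$ to be resolved. This device is borrowed from the address function of Boolean complexity (see Nisan and Szegedy, 1994).

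**Lemma 3.1.** *Suppose that for each $i\le\tau$ and each slab $S$ of depth $D$ in $O_i$, the tree of a dyadic partition $\mathcal P$ has a node $A$ with $A\cap O_i=S$ that overlaps no other active block. Then $V(\mathcal P)\ge(2^D+1)^\tau$.*

*Proof.* Consider any $x\in\Omega$ with $u=(\frac12,\dots,\frac12)$, with $y_1,\dots,y_\tau$ multiples of $2^{-D}$, and with any remaining coordinates zero. For each $i\le\tau$, choose a slab in $O_i$ whose interval has $y_i$ as an endpoint. Let $A_i$ be the corresponding node, and let $B_i\subset A_i$ be a leaf containing $x$. Then $y_i$ is tight in $B_i$.

For $j\le k$, the block $O_{1+2^{j-1}}$ is active and differs from $O_1$ only in its $u_j$-side. The node $A_1$ does not overlap it, so the $u_j$-side of $A_1$ lies in $[0,\frac12]$. Hence $u_j$ is tight in $B_1$. The zero coordinates are also tight, so $x$ is a junction. ∎

**Theorem 3.2.** *Fix $p\ge1$. The maximum of $\operatorname{tri}(\mathcal P)$ over box partitions with at most $l$ boxes is $\Theta(l^{\tau(p)})$. The same holds for the maximum over dyadic partitions.*

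*Proof.* For the lower bound, cut $\Omega$ into its blocks and each active block into its slabs of depth $D$. This dyadic partition has $2^k-\tau+\tau2^D$ boxes. Choose the largest $D$ for which this is at most $l$, and apply Lemmas 3.1 and 2.3.

For the upper bound, let $x$ be a junction of any box partition. Choose a minimal family $B_1,\dots,B_t$ of boxes containing $x$ such that every coordinate is tight in at least one of them. By minimality, each $B_i$ has a tight coordinate $j_i$ that is tight in no other member.

Two members do not overlap, so in some coordinate $j$ their sides meet only in $x_j$. They then lie on opposite sides of the hyperplane $\{z:z_j=x_j\}$. Coordinate $j$ is tight in both, so it is none of $j_1,\dots,j_t$. Lemma 2.4 gives $t\le2^{p-t}$, that is, $t\le\tau$.

Finally, $x$ is one of the at most $2^p$ corners of $B_1\cap\dots\cap B_t$. Therefore
$$V(\mathcal P)\le2^p\sum_{t=1}^{\tau}\binom lt,$$
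and Lemma 2.3 completes the proof. ∎

**Table 1.** The worst-case exponent.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $\tau(p)$ | 1 | 1 | 2 | 2 | 3 | 4 | 4 | 5 | 6 | 7 | 8 | 8 |

**Example 3.3.** For $p=6$ and $D=8$, the partition above has 1024 boxes, all of equal volume. Every triangulation of it has at least $257^4>4\times10^9$ vertices.

## 4 Partitions estimated by OPT and LL-OPT

We now show that the algorithms select such partitions from data. Fix $p\ge3$ and $\beta>0$, and put $\sigma=1/(1+2\beta)$. Let $b_d(z)$ be the $d$-th binary digit of $z\in[0,1]$, and let $g$ be the probability density
$$g(z)\propto\exp\Big\{\sum_{d\ge1}\alpha_db_d(z)\Big\},\qquad\alpha_d=(2^\beta-1)2^{-\beta d}.$$
Since $\sum_d\alpha_d=1$, we have $e^{-1}\le g\le e$. Let $a(u)$ count the coordinates of $u$ that exceed $1/2$, and define
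$$f(x)\propto\begin{cases}K^{a(u)}g(y_i),&x\in O_i,\ i\le\tau,\\ K^{a(u)},&x\in O_i,\ i>\tau.\end{cases}\tag{4.1}$$
Here $K$ is a large constant that depends only on $p$ and is chosen below. The density $f$ does not depend on $n$, and it is bounded away from zero and infinity.

**Theorem 4.1.** *Let $p\ge3$ and $\beta>0$. Draw $n$ independent samples from (4.1), and use the standard prior. For all large $n$, with probability at least $1-n^{-2}$, the following holds simultaneously for $h\in\{1,\dots,n\}\cup\{\infty\}$: every triangulation of $\widehat{\mathcal P}_h$ has at least*
$$\left(\frac{n^{1/(1+2\beta)}}{2\log^2n}\right)^{\tau(p)}$$
*vertices.*

The reason is that a cut in an irrelevant direction forces the same structure to be learned twice. To prove this, we approximate the log-likelihood of each tree by a deterministic cost. We then show that an irrelevant first cut raises this cost by a constant factor. Boundaries of regions are null sets and are ignored in probabilities and integrals.

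### 4.1 Likelihood and cost

For a region $B$, let $\bar f_B$ be the average of $f$ over $B$, and put
$$m(B)=n\int_Bf,\qquad\operatorname{err}(B)=n\int_Bf\log\frac f{\bar f_B},\qquad\kappa(B)=\tfrac12\log\big(n\mu(B)\big).$$

Under $g$ the binary digits are independent, with log-odds $\alpha_d\in(0,1)$. The Kullback–Leibler divergence of digit $d$ from a fair bit lies between $c\alpha_d^2$ and $\alpha_d^2/8$. Let $\varepsilon_q$ be the sum of these divergences over $d>q$. Then
$$\varepsilon_0\le\tfrac18,\qquad\varepsilon_q\asymp4^{-\beta q},\qquad\varepsilon_{q+1}\le(1-c)\varepsilon_q.\tag{4.2}$$
If $B$ lies in an active block $O_i$ and its $y_i$-side has length $2^{-q}$, then $\operatorname{err}(B)=m(B)\varepsilon_q$. If $B$ lies in an inactive block, then $\operatorname{err}(B)=0$.

In general, let $r(B)$ be the number of $u$-sides of $B$ equal to $[0,1]$. The blocks divide $B$ into $2^{r(B)}$ pieces of equal volume, and one piece has at least $Ke^{-2}$ times the mass of each other piece. Choose $K$ so large that the distribution of mass among the pieces always has entropy at most $1/8$. The chain rule for divergence then gives
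$$\left|\frac{\operatorname{err}(B)}{m(B)}-r(B)\log2\right|\le\frac18.\tag{4.3}$$

Set
$$D=\Big\lfloor\log_2\frac{n^\sigma}{\log^2n}\Big\rfloor,\qquad L=\Big\lfloor\frac{1+\sigma}2\log_2n\Big\rfloor.$$
All regions of level at most $L$ have $\kappa(B)\asymp\log n$.

Given $h$ and a region $A$ of level less than $L$, put $H=\min\{\operatorname{lev}(A)+h,L\}$. Let $\mathcal T(A,h)$ be the set of trees of cuts rooted at $A$ whose leaves have level at most $H$. Write $|T|$ for the number of leaves of $T$. At most $(4p)^t$ trees have $|T|=t$. Define
$$\operatorname{cost}(T)=\sum_{B\text{ leaf}}\kappa(B)+\sum_{B\text{ leaf},\ \operatorname{lev}(B)<L}\operatorname{err}(B).$$
In particular,
$$|T|\le C\operatorname{cost}(T)/\log n.\tag{4.4}$$

Let $\mathcal L(B)$ be the product, over the samples in $B$, of the true conditional density $f/\int_Bf$. Expanding (2.1) down to level $H$ gives
$$\frac{\Phi_h(A)}{\mathcal L(A)}=\sum_{T\in\mathcal T(A,h)}R(T),\qquad R(T)=w(T)\prod_{B\text{ internal}}W_B\prod_{B\text{ leaf}}U_B,\tag{4.5}$$
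with the following factors.

- The prior weight satisfies $(4p)^{-|T|}\le w(T)\le1$.
- If the children of $B$ have counts $N_1,N_2$ and true conditional probabilities $\theta,1-\theta$, then $W_B=b(N_1,N_2)\theta^{-N_1}(1-\theta)^{-N_2}$.
- For a leaf of level less than $L$, $U_B=\Phi_0(B)/\mathcal L(B)$.
- For a leaf of level $L$, $U_B=\Phi_{h'}(B)/\mathcal L(B)$, where $h'=h-(L-\operatorname{lev}(A))$.

The one-leaf tree contributes $Z_0(A)/\mathcal L(A)$. The trees whose first cut has direction $j$ together contribute $Z_j(A)/\mathcal L(A)$.

**Lemma 4.2.** *Let $\delta=(\log n)^{-1/2}$. For large $n$, with probability at least $1-n^{-2}$, the following holds for all $h\in\{1,\dots,n\}\cup\{\infty\}$, all $A$ of level less than $L$, and all $T\in\mathcal T(A,h)$:*
$$\log R(T)\le-(1-C\delta)\operatorname{cost}(T)+C\log^{3/2}n.$$
*If $T$ has no leaf of level $L$, then also*
$$\log R(T)\ge-(1+C\delta)\operatorname{cost}(T)-C\log^{3/2}n.$$

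*Proof.* Replace the sample by a Poisson process of intensity $nf$. It has exactly $n$ points with probability at least $cn^{-1/2}$, so it suffices to bound the failure probability for this process by $O(n^{-3})$.

There are polynomially many regions of level at most $L$, and each has $m(B)\ge cn^{(1-\sigma)/2}$. By Chernoff's bound, all of them satisfy $m(B)/2\le N(B)\le2m(B)$ outside an event of probability $O(n^{-3})$.

Consider first the internal nodes. Stirling's formula gives the estimate of Krichevsky and Trofimov (1981),
$$W_B\asymp(1+N(B))^{-1/2}e^{\Lambda_B},\qquad\Lambda_B=N_1\log\frac{N_1}{\theta N(B)}+N_2\log\frac{N_2}{(1-\theta)N(B)}\ge0.$$
By induction on the tree,
$$\sum_{B\text{ internal}}\kappa(B)=\sum_{B\text{ leaf}}\kappa(B)-\kappa(A)+(|T|-1)\log2.$$
When the counts are as above, it follows that
$$\log\Big(w(T)\prod W_B\Big)=-\sum_{B\text{ leaf}}\kappa(B)+\sum_{B\text{ internal}}\Lambda_B+O(|T|+\log n).\tag{4.6}$$
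The binomial Chernoff bound gives $P(\Lambda_B>z\mid N(B))\le2e^{-z}$, and hence $E[e^{\Lambda_B/2}\mid N(B)]\le3$. Revealing the counts from the root downward, we obtain
$$P\Big(\sum\Lambda_B>2|T|\log3+2z\Big)\le e^{-z}.\tag{4.7}$$

Next consider the leaves, whose factors $U_B$ are independent. For a leaf of level less than $L$, put $\xi=\log(f/\bar f_B)$. This function is uniformly bounded, so
$$\operatorname{err}(B)=n\int_Bf\,(\xi+e^{-\xi}-1)\ge cn\int_Bf\xi^2.$$
For $|\eta|\le1$, the exponential formula for a Poisson process therefore yields
$$\log E\,U_B^\eta=n\int_Bf\,(e^{-\eta\xi}-1)\le(-\eta+C\eta^2)\operatorname{err}(B).$$
For a leaf of level $L$, $U_B$ is a ratio of probability densities given $N(B)$. Thus $E\,U_B=1$ and $E\,U_B^\delta\le1$.

Let $\mathcal E$ be the sum of $\operatorname{err}(B)$ over leaves of level less than $L$. Markov's inequality with $\eta=\delta$ gives
$$P\Big(\sum\log U_B>-(1-C\delta)\mathcal E+z/\delta\Big)\le e^{-z}.\tag{4.8}$$
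If there is no leaf of level $L$, then $\eta=-\delta$ gives
$$P\Big(\sum\log U_B<-(1+C\delta)\mathcal E-z/\delta\Big)\le e^{-z}.\tag{4.9}$$

Take $z=C'(|T|+\log n)$ with $C'$ large. The failure probabilities in (4.7)–(4.9) then sum to $O(n^{-3})$ over all $h$, $A$ and $T$. By (4.4),
$$z/\delta=O\big(\delta\operatorname{cost}(T)+\log^{3/2}n\big).$$
Combining these bounds with (4.6) and $\Lambda_B\ge0$ proves both inequalities. ∎

### 4.2 The choice of cuts

Call a region $A$ *straight* if it overlaps at least one active block and $A\cap O_i$ is a slab for every active block $O_i$ that it overlaps. These slabs have equal volume, so they have a common depth $d(A)$. Note that
$$\operatorname{lev}(A)=k-r(A)+d(A).$$

An *address cut* bisects a $u$-side equal to $[0,1]$. A cut of a straight region $A$ is *proper* if it is an address cut, or if it cuts $y_i$ and $O_i$ is the only active block that $A$ overlaps. An improper cut bisects at least one of the slabs $A\cap O_i$ in a coordinate other than $y_i$. A tree rooted at $A$ is *bad* if it has one leaf or its first cut is improper.

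**Lemma 4.3.** *There is $c>0$ such that the following holds for large $n$, every $h\ge1$ including $h=\infty$, and every straight $A$ with $d(A)<D$. There is a tree $T^*\in\mathcal T(A,h)$ with no leaf of level $L$ such that every bad $T\in\mathcal T(A,h)$ satisfies*
$$\operatorname{cost}(T)\ge(1+c)\operatorname{cost}(T^*)\qquad\text{and}\qquad\operatorname{cost}(T)\ge c\log^2n.$$

*Proof.* Write $r=r(A)$ and $d=d(A)$.

*Case 1: $h\le r$.* Here $H\le k+D<L$. Let $T^*$ make $h$ address cuts along every path. By (4.3),
$$\operatorname{cost}(T^*)\le m(A)\{(r-h)\log2+\tfrac18\}+O(\log n).$$
A bad tree makes at most $h-1$ address cuts along each path, so its cost is at least
$$m(A)\{(r-h+1)\log2-\tfrac18\}.$$
The claim follows because $\log2>1/4$, $r\le k$ and $m(A)\ge cn^{1-\sigma}$.

*Case 2: $h>r$.* Here $H-k\ge d+1$. We compare costs pointwise. Put $\pi_s=2^{s-1}\log(n2^{-s})$, so that $\pi_{s+1}\ge\frac32\pi_s$ for $s<L$ and large $n$. Then $\operatorname{cost}(T)=\int_Ac_T(x)\,dx$, where for $x$ in a leaf $B$,
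$$c_T(x)=\pi_{\operatorname{lev}(B)}+\mathbf 1\{\operatorname{lev}(B)<L\}\,nf(x)\frac{\operatorname{err}(B)}{m(B)}.$$
Let $A^+$ be the union of the slabs of $A$ in active blocks. For $x\in A^+$, define
$$\psi(x,q)=nf(x)\varepsilon_q+\pi_{k+q},\qquad\varphi(x)=\min_{0\le q\le H-k}\psi(x,q).$$
We need three facts about these functions.

(a) Since $\max(n4^{-\beta q},2^q)\ge n^\sigma$, we have $\varphi\ge cn^\sigma$. The integral of $\varphi$ over each slab of $A^+$ is therefore at least $c\log^2n$. These integrals are comparable with one another, because the slabs have equal volume and $f\asymp1$.

(b) For $q<D$ we have $\pi_{k+q+1}=O(n^\sigma/\log n)$ and $n\varepsilon_q\ge cn^\sigma$. By (4.2),
$$\psi(x,q+1)\le(1-c)\psi(x,q).$$
Hence every minimizer in the definition of $\varphi$ is at least $\min(D,H-k)$.

(c) If $H=L$, then $\varphi(x)\le\psi(x,D)\le n^\sigma(\log n)^C=o(\pi_L)$. Consequently every minimizer satisfies $k+q<L$, whether or not $H=L$.

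To construct $T^*$, first make all $r$ address cuts. The pieces in inactive blocks become leaves, at total cost $O(\log n)$. If $H-k\le D$, divide every active piece into slabs of depth $H-k$, which by (b) is the minimizing depth at every point. Otherwise, first divide it into slabs of depth $D$. In each such slab, pick an interior point $x_0$ and continue cutting $y_i$ to a uniform depth that minimizes $\psi(x_0,\cdot)$.

On a slab of depth $D$, the density varies by a factor of at most $\exp(2^{-\beta D})=1+o(1)$. Facts (a)–(c) show that $T^*$ has no leaf of level $L$ and that
$$\operatorname{cost}(T^*)\le(1+o(1))\int_{A^+}\varphi.\tag{4.10}$$

Now let $T$ be bad. Take $x\in A^+\cap O_i$, and let $B$ be the leaf containing $x$. There are three possibilities.

1. If $\operatorname{lev}(B)=L$, then $c_T(x)=\pi_L\ge2\varphi(x)$ by (c).
2. If $\operatorname{lev}(B)<L$ and $r(B)\ge1$, then (4.2) and (4.3) give $c_T(x)\ge nf(x)/2\ge2\psi(x,0)\ge2\varphi(x)$.
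3. Otherwise $B\subset O_i$. If its $y_i$-side has length $2^{-q}$, then $k+q\le\operatorname{lev}(B)\le H$, so $c_T(x)\ge\psi(x,q)\ge\varphi(x)$.

We claim that on at least one slab of $A^+$, the third bound improves to $c_T\ge(1+c)\varphi$. If $T$ has one leaf, the third possibility means $B=A$ and $q=d$. The claim then follows from (b), since $d<D$ and $d+1\le H-k$.

If the first cut of $T$ is improper, take a slab $A\cap O_i$ that it bisects in a coordinate other than $y_i$. On that slab the third possibility gives $\operatorname{lev}(B)\ge k+q+1$, so $q+1\le H-k$. Put $X=nf(x)\varepsilon_q$ and $Y=\pi_{k+q+1}$. Then
$$c_T(x)\ge X+Y,\qquad\varphi(x)\le\frac{\psi(x,q)+\psi(x,q+1)}2\le\Big(1-\frac c2\Big)X+\frac56Y,$$
which proves the claim.

By (a), it follows that $\operatorname{cost}(T)\ge(1+c)\int_{A^+}\varphi$, with a smaller $c$. Together with (4.10) and (a), this proves the lemma. ∎

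*Proof of Theorem 4.1.* Work on the event of Lemma 4.2. Let $A$ be straight with $d(A)<D$, and let $Q\ge c\log^2n$ be the least cost of a bad tree in $\mathcal T(A,h)$. Lemma 4.2 and (4.4) give
$$\sum_{T\text{ bad}}R(T)\le e^{-(1-o(1))Q}\sum_T(8p)^{-|T|}\le e^{-(1-o(1))Q}.$$
Lemmas 4.2 and 4.3 also give
$$R(T^*)\ge e^{-Q/(1+c)-o(Q)}.$$
These estimates are uniform in $A$ and $h$. The tree $T^*$ is not bad, so its first cut, in direction $j^*$ say, is proper. By (4.5), for large $n$,
$$Z_{j^*}(A)>Z_0(A)+\sum_{j\text{ improper}}Z_j(A).$$
The algorithm therefore does not stop at $A$, and it makes a proper cut.

Fix a slab $S$ of depth $D$ in $O_i$. The root is straight and contains $S$. A proper cut of a straight region $A\supset S$ with $d(A)<D$ has a straight child containing $S$. There are at most $k$ address cuts along a path, and each other proper cut increases the depth by one. The tree thus reaches a node $A$ with $A\cap O_i=S$. A proper cut of $y_i$ has been made on the way, so this node overlaps no other active block. Lemmas 3.1 and 2.3 now give at least $2^{\tau D}$ vertices. ∎

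Taking $\beta$ small gives $n^{\tau-\epsilon}$ vertices for any prescribed $\epsilon>0$. The next proposition shows that the exponent $\tau$ cannot be exceeded. Its operation count is the usual one for dynamic programming over dyadic boxes (Blanchard et al., 2007; compare Jiang et al., 2013, Section 4).

**Proposition 4.4.** *Draw $n$ independent samples from any fixed bounded density on $\Omega$, and use the standard prior. For large $n$, with probability at least $1-n^{-2}$, we have $\operatorname{tri}(\widehat{\mathcal P}_h)=O((n\log n)^\tau)$ for all $h$. On the same event, $\widehat{\mathcal P}_\infty$ can be computed in $n(\log n)^{O(1)}$ arithmetic operations.*

*Proof.* Let $s=\lceil5\log_2n\rceil$. A point with no dyadic rational coordinate lies in at most $(s+1)^p$ regions of level at most $s$. The probability that some region of level $s$ contains two samples is therefore $O(n^2s^p2^{-s})=o(n^{-2})$. Suppose that no such region exists.

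If $N(A)\le1$, then $\Phi_h(A)=\Phi_0(A)$. This follows by induction for finite $h$, and from Wong and Ma (2010, Example 4) for $h=\infty$. Such a region is never cut. The tree thus has at most $ns$ internal nodes, and Theorem 3.2 applies.

With caching, (2.1) is evaluated only on regions containing at least two samples. Their sample counts sum to at most $n(s+1)^p$, which gives the operation count. ∎

**Example 4.5.** For $\beta=1$ we have $g(z)\propto e^z$. The density (4.1) then has only $2^k$ pieces, each either constant or a truncated exponential in one coordinate. FEE needs at least $n^{\tau/3-o(1)}$ unknowns with high probability, which exceeds the sample size for every $p\ge6$.

## 5 Partitions with random cuts

Let $\mathcal P_D$ be obtained by cutting every node of level less than $D$ in an independent, uniformly chosen direction. It has $l=2^D$ boxes. This is the OPT partitioning process run for $D$ levels without stopping. It is also the centered tree of random forest theory (Biau, 2012), whose cells are known not to be shape regular (Bettinger et al., 2025).

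Call a tuple $(p_1,\dots,p_t)$ of positive integers *admissible* if
$$p_1+\dots+p_t+\lceil\log_2t\rceil\le p.$$
Its *weight* is $\prod_i(1+p_i/p)$. Let $\omega_p$ be the largest weight of an admissible tuple, and put $\gamma_p=\log_2\omega_p$.

**Theorem 5.1.** *Fix $p$ and let $l=2^D\to\infty$.*

1. *If $p\le5$, then $\operatorname{tri}(\mathcal P_D)\ge l$ and $E\operatorname{tri}(\mathcal P_D)=O(l)$.*
2. *If $p=6$, then $E\operatorname{tri}(\mathcal P_D)=\Theta(l\log l)$, and $\operatorname{tri}(\mathcal P_D)\ge c\,l\log l$ with probability tending to one.*
3. *If $p\ge7$, then $\gamma_p>1$, $E\operatorname{tri}(\mathcal P_D)=l^{\gamma_p+o(1)}$, and $\log\operatorname{tri}(\mathcal P_D)/\log l\to\gamma_p$ in probability.*

*Moreover, $\gamma_7=\log_2(100/49)$, and $\gamma_p\to\log_2e$ as $p\to\infty$.*

*Proof.* By Lemma 2.3 it suffices to count junctions.

*The weights.* For $t=1$, the largest weight is $2$, attained only by the tuple $(p)$. For $t=2$, it is
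$$\Big(1+\frac{\lfloor(p-1)/2\rfloor}p\Big)\Big(1+\frac{\lceil(p-1)/2\rceil}p\Big).$$
For $p=3,4,5,6,7$ this equals $\frac{16}9,\frac{15}8,\frac{49}{25},2,\frac{100}{49}$, respectively. For all $p\ge7$ it is at least $(9p-6)/(4p)>2$. For $t\ge3$, the weight is at most $(1+1/p)^{p-2}$, which is less than $2$ when $p\le7$.

Thus $(p)$ is the only maximizer for $p\le5$. For $p=6$, the maximizers are $(6)$ and $(2,3)$, up to order. The value of $\gamma_7$ also follows. The limit of $\gamma_p$ follows from $(1+1/p)^{\tau(p)}\le\omega_p\le e$.

*Upper bound.* Let $x$ be a junction and put $J=\{j:0<x_j<1\}$. For each $j\in J$, some node containing $x$ is cut along $\{z:z_j=x_j\}$. Choose such a node $A_j$ of least level, and call that level $s_j$. For $0\le s<D$, partition the set $\{j\in J:s_j\ge s\}$ according to the ancestor of $A_j$ at level $s$. Denote this set partition by $\mathcal S_s$.

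If $\mathcal S_s$ is nonempty, its class sizes $(p_1,\dots,p_t)$ are admissible. Indeed, the $t$ ancestors all contain $x$. Any two of them are separated by the cut of their last common ancestor, and this cut must pass through $x$. Its direction $j$ has $s_j<s$, so $j$ lies in no class of $\mathcal S_s$. Lemma 2.4 gives $t\le2^{p-\sum p_i}$. Let $w(\mathcal S_s)$ be the weight of this tuple, with $w(\emptyset)=1$.

Define the *type* of $x$ to consist of $J$, the values $x_j\in\{0,1\}$ for $j\notin J$, and the sequence $(\mathcal S_s)_{s<D}$. We claim that the expected number of junctions of a given type is at most
$$2^{p^2}\prod_{s<D}w(\mathcal S_s).\tag{5.1}$$

This is clear if $J$ is empty. Otherwise the type determines an abstract rooted tree, the *skeleton*. It has one node at level $s$ for each class of $\mathcal S_s$, and its edges are given by inclusion of classes at consecutive levels. It has at most $p$ leaves. Let $v_j$ be the last node whose class contains $j$.

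Label each skeleton node with a direction and each edge with a choice of child, using different choices for sibling edges. Such a labeling assigns a region to each node. It also determines a point $x$, by taking $x_j$, for $j\in J$, to be the midpoint of the $j$-th side at $v_j$. Call the labeling *valid* if all the regions contain $x$. Every junction of the given type comes from a valid labeling that occurs in the random tree. A given labeling occurs with probability $p^{-v}$, where $v$ is the number of skeleton nodes.

Fix the directions. Call an edge *free* if the direction at its upper end belongs to the class at its lower end. The free edges with direction $j$ are exactly the cuts of coordinate $j$ on the path to $v_j$. Hence the choices on the free edges determine $x$.

Given $x$, validity forces the choice at each edge, working downward, unless the cut passes through $x$. This exception occurs at most once per coordinate on each path from the root, so at most $p^2$ times in all. There are therefore at most $2^{p^2+F}$ valid labelings with these directions, where $F$ is the number of free edges.

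A node has at most one free edge below it, and none unless its direction lies in its own class. Averaging $2^F$ over the $p^v$ choices of directions thus contributes a factor of at most $1+p_i/p$ for each class of size $p_i$. This proves (5.1).

It remains to sum over types. Each $\mathcal S_{s+1}$ arises from $\mathcal S_s$ by deleting elements and splitting classes. After any change, the earlier multiset of class sizes cannot recur. A type is therefore specified by one of boundedly many lists of distinct set partitions, the lengths of their runs, and boundedly many other choices.

Suppose that $\nu$ members of a list have weight $\omega_p$. Divide (5.1) by $\omega_p^D$ and sum over the run lengths, which add up to $D$. Members of smaller weight contribute convergent geometric series, so the sum is $O(D^{\max(\nu-1,0)})$. We have $\nu\le1$ for $p\le5$, $\nu\le2$ for $p=6$, and $\nu=O(1)$ in general. Hence
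$$E\,V(\mathcal P_D)=\begin{cases}O(2^D),&p\le5,\\O(D2^D),&p=6,\\O(D^C\omega_p^D),&p\ge7.\end{cases}$$
Markov's inequality gives the upper bound in probability in part 3.

*Lower bound.* The bound $\operatorname{tri}(\mathcal P_D)\ge l$ is immediate, so let $p\ge6$. Take an admissible tuple of weight $\omega_p$ with $t\ge2$. In the rest of this proof put $k=\lceil\log_2t\rceil$, and define $(u,y)$ and the blocks $O_i$ with this $k$. Choose disjoint sets $J_1,\dots,J_t$ of $y$-coordinates with $|J_i|=p_i$.

With probability $p^{-(2^k-1)}$, the first $k$ levels cut $u_1,\dots,u_k$ in order. Condition on this event. The blocks $O_1,\dots,O_t$ then carry independent random trees of depth $R=D-k$.

For $y$ with no dyadic rational coordinate, let $B_i(y,r)$ be the node $r$ levels below $O_i$ that contains $(\frac12,\dots,\frac12,y)$. Let $X_i(y,r)$ be the reciprocal of the product of its side lengths in the coordinates $J_i$. Put
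$$w_i=1+p_i/p,\qquad M_i(y,r)=w_i^{-r}X_i(y,r),\qquad M=\int\prod_{i=1}^tM_i(y,R)\,dy.$$
Each step doubles $X_i$ with probability $p_i/p$ and otherwise leaves it unchanged. So $M_i(y,\cdot)$ is a martingale with mean one, and $E\,M=1$.

Grouping the points $y$ by the tuple $(B_i(y,R))_{i\le t}$ gives a box partition of $[0,1]^{p-k}$. The box containing $y$ has volume at most $\prod_iX_i(y,R)^{-1}$. Integrating the reciprocal volume shows that there are at least $\omega_p^RM$ boxes. Their lowest corners are distinct, and together with $u=(\frac12,\dots,\frac12)$ each is a junction of $\mathcal P_D$.

We bound $E\,M^2$ by the second moment argument for multiplicative cascades (Kahane and Peyrière, 1976). After the paths of $y$ and $y'$ in tree $i$ separate, their martingales evolve independently. One step multiplies each martingale by at most $2$. Splitting according to the last common node gives
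$$E\big[M_i(y,R)M_i(y',R)\big]\le4\sum_{r=0}^RE\big[M_i(y,r)^2\,\mathbf 1\{B_i(y',r)=B_i(y,r)\}\big].$$
Multiply over $i$, use the independence of the trees, and integrate over $y'$. For given $r_1,\dots,r_t$, the points $y'$ with $B_i(y',r_i)=B_i(y,r_i)$ for all $i$ have volume at most $\prod_iX_i(y,r_i)^{-1}$. Therefore
$$E\,M^2\le4^t\sum_{r_1,\dots,r_t}\int\prod_iE\Big[\frac{M_i(y,r_i)^2}{X_i(y,r_i)}\Big]dy=4^t\sum_{r_1,\dots,r_t}\prod_iw_i^{-r_i}\le C.$$
The Paley–Zygmund inequality now gives $P(M\ge\frac12)\ge c$.

Remove the conditioning, and apply this conclusion to the subtree of any node $A$ of level $s\le D-k$. With probability at least $c$, there are at least $c\,\omega_p^{D-s}$ junctions that lie on the cut of $A$ and in the half-open version of $A$, in which upper endpoints are removed. These events are independent for the $2^s$ nodes of level $s$, whose half-open versions are disjoint. By Chernoff's bound, with probability at least $1-\exp(-c2^s)$, level $s$ supplies at least
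$$c\,2^s\omega_p^{D-s}\tag{5.2}$$
distinct junctions.

For $p\ge7$, taking $s$ to be an arbitrarily large constant proves the lower bounds in part 3. For $p=6$, (5.2) equals $c2^D$. With probability tending to one, it holds for every $s$ between $D/2$ and $D-k$. The half-open nodes containing a given point form a chain, along which each coordinate is cut at that point at most once. A junction is thus counted at most $p$ times, and $V(\mathcal P_D)\ge cD2^D$. ∎

## 6 Discussion

The two steps studied by Jiang et al. (2013) behave very differently as the sample size grows in fixed dimension. For bounded densities, the exact hMAP partition is found in nearly linear time with high probability. For every $p\ge3$, however, the quadratic program of FEE can require $n^{\tau(p)-\epsilon}$ unknowns, and limiting the lookahead does not prevent this. By Lemma 2.3, the vertex bounds persist if simplices are replaced by boxes or other convex elements. They also apply to higher-order Lagrange elements, which keep an unknown at each vertex.

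The lower bounds concern face-to-face meshes that refine the partition exactly. They do not apply to smoothers that give up this requirement, such as the shifted tree ensembles of Randrianarisoa (2020). A version of FEE whose mesh has nearly linear size for all bounded densities in dimension three or more must give it up as well, or must change the partition.

The densities in Theorem 4.1 are discontinuous across the blocks, and we have not determined the worst-case exponent for globally smooth densities. Theorem 5.1 describes trees drawn without data or stopping. The corresponding question for partitions drawn from the posterior remains open.
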